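# Sharp Limits on Improving PLD Accounting for Bounded-Range Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganev et al. (2026) account for every $\nu$-bounded-range (BR) step of a private pipeline with a single privacy loss distribution (PLD). This is exact for one step but loose under composition. We determine how loose, for pipelines whose parameters are fixed in advance and whose selection steps are known only to be BR.

We give an explicit function $\kappa$ such that their accountant, run with $\kappa(\nu)$ in place of each $\nu$, is a *lower* bound on the optimal privacy profile. This holds at every $\varepsilon$, with arbitrary other components and nested Poisson subsampling. For every $\nu$, no larger value has this property. As $\nu\to0$, the ratio $\kappa(\nu)/\nu$ tends to $0.7724\ldots$.

For compositions of BR steps with $\nu\le2$ and steps with log-concave PLDs, such as Gaussian mechanisms, the sharp value is larger. It solves $\sinh(\kappa/2)/(\kappa/2)=\cosh(\nu/4)$, and the ratio tends to $\sqrt3/2$. The first bound also holds for the actual recursive-median discretization algorithm, without subsampling and over unrestricted dataset and domain sizes.

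## 1 Introduction

Numerical accountants for differential privacy (DP) represent each component of a pipeline by a dominating pair of distributions, and then multiply the pairs (Zhu et al., 2022). Nothing is lost when each component can realize its own pair, as the Gaussian mechanism does. Private selection is different. The Exponential mechanism is described by the bounded-range property (Durfee and Rogers, 2019), and the class of $\nu$-BR mechanisms has no worst member.

Ganev et al. (2026) bring this class into PLD accounting through its smallest dominating pair, and use it to analyze synthetic data pipelines. They note that the resulting composition bounds are suboptimal, and illustrate the gap numerically for identical steps. They do not bound how much a better accountant could gain on a mixed pipeline.

Existing exact analyses do not answer this question. Dong et al. (2020) give an efficient formula for identical non-adaptive BR steps, but their recursion for adaptive steps is impractical to evaluate. For mixed pipelines, even the order of the steps can matter (Cesar and Rogers, 2021). The exact Rényi curve of the class (Harrison and Manurangsi, 2025) gives upper bounds on the privacy profile.

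The only comparison we know that covers all pipelines comes from a remark of Ganev et al.: their dominating pair is itself $2\nu$-BR. It follows that running their accountant at $\nu/2$ gives a lower bound. We replace $\nu/2$ by the optimal value. Our contributions are:

1. **The exact gap for arbitrary pipelines.** For every $\nu>0$, we find the largest $\kappa(\nu)$ at which the accountant always gives a lower bound. We construct a random choice of $\nu$-BR mechanism that simulates the dominating pair at $\kappa(\nu)$, and a two-step pipeline on which the bound is an equality.

2. **The exact gap for selection and Gaussian steps.** For $\nu\le2$, we find the corresponding value $\kappa_{\rm lc}(\nu)$ when all other steps have log-concave PLDs. The bound is non-asymptotic and allows unequal parameters in any order.

3. **A lower bound for concrete preprocessing.** We construct tables on which recursive-median discretization attains the first bound in the limit. An analysis that inspects this algorithm therefore faces the same limit.

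**Table 1.** The parameter at which the PLD accountant becomes a lower bound.

| Pipelines | Parameter | Ratio to $\nu$ as $\nu\to0$ | Ratio for $\nu\le2$ | Ref. |
|---|---|---|---|---|
| Arbitrary | $\nu/2$ | $0.5$ | $0.5$ | implicit in Ganev et al. |
| Arbitrary | $\kappa(\nu)$, sharp | $0.7724\ldots$ | $>0.75$ | Thm. 3.1, Prop. 3.2 |
| Log-concave, $\nu\le2$ | $\kappa_{\rm lc}(\nu)$, sharp | $0.8660\ldots$ | $>0.847$ | Thm. 3.3 |

## 2 Problem Statement

### 2.1 Motivation and Objective

A *pipeline* is built from finitely many steps by adaptive composition and Poisson subsampling, which may be nested. All parameters are fixed in advance, and all outputs are released. There are two kinds of steps.

*Selection steps.* Step $i$ may be any $\nu_i$-BR mechanism, chosen as a function of earlier outputs. We write $\boldsymbol\nu=(\nu_i)$ and apply functions to $\boldsymbol\nu$ coordinatewise.

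*Fixed steps.* Step $j$ may be any mechanism dominated by a given pair $(P_j,Q_j)$, again chosen adaptively. Examples are Gaussian measurements, domain discovery and DP-SGD.

We consider neighbours $S=S'\cup\{x^\star\}$ in this order. Because $\varepsilon$ ranges over all of $\mathbb R$, the resulting profile also determines that of the reverse order. The best guarantee that any accountant can report is
$$\delta_{\rm OPT}(\varepsilon;\boldsymbol\nu)=\sup H_{e^\varepsilon}\big(M(S)\,\|\,M(S')\big),$$
where the supremum is over implementations $M$ of the pipeline and over neighbours. We write $\delta_{\rm PLD}(\varepsilon;\boldsymbol\nu)$ for the output of the accountant of Ganev et al., recalled below.

**Our goal.** We seek the largest function $\kappa$ for which
$$\delta_{\rm PLD}(\varepsilon;\kappa(\boldsymbol\nu))\ \le\ \delta_{\rm OPT}(\varepsilon;\boldsymbol\nu)\ \le\ \delta_{\rm PLD}(\varepsilon;\boldsymbol\nu)\tag{1}$$
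always holds. The noise scale of the Exponential mechanism is proportional to $1/\nu$, so $\kappa(\nu)/\nu$ measures how far better accounting can reduce selection noise.

### 2.2 Technical Background

The hockey-stick divergence is $H_\gamma(P\|Q)=\int(P-\gamma Q)_+$. One pair *dominates* another if its divergence is at least as large for every $\gamma>0$. Equivalently, the second pair is a post-processing of the first (Blackwell, 1953). Domination is therefore preserved by products and by the subsampling map $(P,Q)\mapsto(qP+(1-q)Q,\,Q)$. The PLD of a pair is the law of $\log(P/Q)$ under $P$.

A mechanism is $\nu$-BR if, for each pair of neighbours, its privacy loss lies in an interval of length $\nu$. Throughout, we put
$$h=\nu/4 .$$
For $t\in[0,2h]$, *generalized randomized response* $R_t$ is the pair on two outputs whose privacy losses are $2t$ and $2t-\nu$. It is trivial at the endpoints. For $0<t<2h$, it is realized by an Exponential mechanism on two candidates whose log-odds increase by $\nu$ when $x^\star$ is present. Every pair arising from a $\nu$-BR mechanism is dominated by some $R_t$ (Dong et al., 2020, Lemma 4.1).

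Let $L_\nu$ be the pair whose PLD has density $e^{\omega/2}/(4\sinh(\nu/2))$ on $[-\nu,\nu]$. Its profile is the pointwise supremum of the profiles of all $\nu$-BR mechanisms (Ganev et al., 2026, Theorem 3.1). It is equivalent to a logistic distribution and its shift by $\nu$; see Chen et al. (2026), who credit the connection with BR to Dong.

The accountant replaces selection step $i$ by $L_{\nu_i}$, forms products and applies the subsampling map. Its output $\delta_{\rm PLD}$ is the profile of the resulting pair, and is nondecreasing in each $\nu_i$. The upper bound in (1) follows from the composition and subsampling theorems of Zhu et al. (2022).

## 3 Sharp Lower Bounds for Heterogeneous Accounting

**Arbitrary pipelines.** Let $u\in(0,h/2)$ be the solution of $\sinh(h-u)=\sqrt2\,\sinh u$, and put $p=h-u$ and $r=h+u$. Define
$$
\varphi(x)=\sinh(2h)\cdot
\begin{cases}
0, & 0\le x\le p,\\[2pt]
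\dfrac{\sinh^2(x-p)}{\sinh^2p\,\sinh(2h-x)}, & p\le x\le h,\\[8pt]
\dfrac{\sinh(x-2u)}{\sinh^2p}, & h\le x\le r,\\[8pt]
\dfrac1{\sinh(2h-x)}, & r\le x<2h .
\end{cases}\tag{2}
$$
We set $\kappa(\nu)=2a$, where $a$ is the unique solution in $(h,2h)$ of
$$\int_0^a\varphi(x)\,dx=\sinh a .\tag{3}$$
The integral is elementary, so evaluating $\kappa$ takes one scalar root search.

**Theorem 3.1.** *The function $\kappa$ has the following properties.*

*(a) For every $\nu>0$, there is a distribution $\rho_\nu$ on $(0,2h)$ such that drawing $t\sim\rho_\nu$, publishing $t$ and running $R_t$ gives a pair that dominates $L_{\kappa(\nu)}$.*

*(b) For every pipeline and every $\varepsilon\in\mathbb R$,*
$$\delta_{\rm PLD}(\varepsilon;\kappa(\boldsymbol\nu))\le\delta_{\rm OPT}(\varepsilon;\boldsymbol\nu).$$
*The inequality is witnessed by an implementation in which no step depends on earlier outputs.*

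*(c) For every $\nu>0$, there is a pipeline consisting of one selection step followed by one fixed $\nu$-DP step for which*
$$\delta_{\rm OPT}(0;\nu)=\delta_{\rm PLD}(0;\kappa(\nu))<\delta_{\rm PLD}(0;\kappa')\qquad\text{for all }\kappa'>\kappa(\nu).$$

**Proposition 3.2.** *We have $\nu/2<\kappa(\nu)<\nu$ for all $\nu$, and $\kappa(\nu)>3\nu/4$ for $\nu\le2$. As $\nu\to0$, the ratio $\kappa(\nu)/\nu$ tends to the root $c_0=0.7724\ldots$ in $(0,1)$ of*
$$c+\log(1-c)=(1+\sqrt2)\log2-\log(1+\sqrt2)-\tfrac32 .$$
*As $\nu\to\infty$, we have $\kappa(\nu)=\nu/2+2\operatorname{arccosh}(4/3)+o(1)$.*

The proofs are in Appendix A. The function $\varphi$ defines a divergence that takes the same value on every nontrivial $R_t$, and equation (3) says that $L_{\kappa(\nu)}$ takes this value too. The curvature of $\varphi$ gives the fixed step in (c). It also shows where the simulation in (a) must match $L_{\kappa(\nu)}$ exactly.

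**Selection and Gaussian steps.** The fixed step in Theorem 3.1(c) has a multimodal PLD. The gap is smaller for better-behaved steps.

Call a pipeline *log-concave* if it is a sequence of steps, possibly subsampled once as a whole, and the finite part of each fixed step's PLD is a log-concave measure. Point masses are allowed. This covers Gaussian steps and the pair that Ganev et al. assign to the Threshold Gaussian mechanism. Define $\kappa_{\rm lc}(\nu)>0$ by
$$\frac{\sinh(\kappa_{\rm lc}(\nu)/2)}{\kappa_{\rm lc}(\nu)/2}=\cosh(\nu/4).\tag{4}$$

**Theorem 3.3.** *The function $\kappa_{\rm lc}$ has the following properties.*

*(a) For every log-concave pipeline with all $\nu_i\le2$, and every $\varepsilon\in\mathbb R$,*
$$\delta_{\rm PLD}(\varepsilon;\kappa_{\rm lc}(\boldsymbol\nu))\le\delta_{\rm OPT}(\varepsilon;\boldsymbol\nu).$$
*In this range, $\frac12\sqrt{3-\nu^2/32}\le\kappa_{\rm lc}(\nu)/\nu\le\frac{\sqrt3}2$.*

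*(b) Let $\nu>0$ and $\kappa'>\kappa_{\rm lc}(\nu)$. For all sufficiently large $k$, the composition of $k$ selection steps satisfies $\delta_{\rm OPT}(0;\nu)<\delta_{\rm PLD}(0;\kappa')$.*

*(c) Fix $\mu>0$ and $\varepsilon$. For $k$ selection steps with $\nu=2\mu/\sqrt k$, both sides of the inequality in (a) converge, as $k\to\infty$, to $H_{e^\varepsilon}(\mathcal N(\mu,1)\|\mathcal N(0,1))$.*

The proof is in Appendix B. Equation (4) matches the Bhattacharyya coefficient of $L_{\kappa_{\rm lc}}$ with that of symmetric randomized response. The same coefficient gives the asymptotic price of a pure-DP query in the Gaussian filter of Regehr et al. (2026). The content of (a) is that matching this one number gives a comparison at every $\varepsilon$ and for every number of steps. Part (c) is a routine central limit statement in the style of Dong et al. (2022). It shows that (a) is also asymptotically exact at a fixed total budget.

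## 4 Applications

**Limits on calibration.** The two theorems, together with the monotonicity of $\delta_{\rm PLD}$, give the following.

**Corollary 4.1.** *Suppose that some analysis proves $(\varepsilon,\delta)$-DP for all implementations of a pipeline with selection parameters $\nu_i\le2$. Then the PLD accountant proves the same guarantee with parameters $0.75\,\nu_i$ and all other steps unchanged. For a log-concave pipeline, it does so with parameters $0.847\,\nu_i$.*

In this range, replacing the accountant can thus lower the selection noise by at most $25\%$, or by at most $15.3\%$ for log-concave pipelines. For a particular pipeline, running the same accountant twice gives both ends of the interval (1).

**DP preprocessing.** A concrete algorithm could be more private than the worst implementation of its pipeline. We examine the two preprocessing mechanisms used by Ganev et al.

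*Recursive medians* (Kaplan et al., 2022) discretize a numerical column. At depth $i$, consider an interval of cells that holds $n$ records. Let $n_{<v}$ and $n_{\le v}$ count its records before cell $v$ and up to cell $v$. The algorithm samples $v$ with probability proportional to
$$\exp\big(-\nu_i\operatorname{dist}(n/2,[n_{<v},n_{\le v}])\big).$$
It then recurses on the cells before $v$ and on the remaining cells. The accountant charges $L_{\nu_i}$ for each depth of each column.

*Threshold Gaussian* (Gopi et al., 2020) releases the Gaussian-noised counts of an open-set column that exceed a threshold. The threshold is set so that a value of count one is released with probability $\tau$. The accountant charges a Gaussian pair and a failure event of probability $\tau$.

**Proposition 4.2.** *Apply these mechanisms independently to the columns of a table, without subsampling. Let $\delta_{\rm alg}(\varepsilon)$ be the supremum of the true privacy profile over all numerical domain sizes and all neighbouring tables of any size. Then, for every $\varepsilon$,*
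$$\delta_{\rm alg}(\varepsilon)\ge\tfrac12\,\delta_{\rm PLD}(\varepsilon;\kappa(\boldsymbol\nu)).$$
*If all columns are numerical, the factor $\frac12$ can be dropped.*

The proof is in Appendix C.

## 5 Conclusions

We determined the worst-case cost of representing the BR class by one PLD. For small $\nu$, the accountant may require $1/c_0\approx1.295$ times the necessary selection noise, and no more. For log-concave pipelines, the corresponding factor is $2/\sqrt3\approx1.155$. In arbitrary pipelines, the factor tends to $2$ as $\nu\to\infty$.

**Limitations.** Our results concern parameters fixed in advance. They do not assess the fully adaptive accounting inside AIM-GDP, the synthesizer of Ganev et al., which enters here as one fixed Gaussian step. We prove Theorem 3.3(a) only for $\nu\le2$, and its witness is adaptive. The sharpness examples at fixed $\nu$ use $\varepsilon=0$, and the gap can be smaller for a given pipeline and target. The tables in Proposition 4.2 have very large domains, so an analysis for a fixed small domain could do better.

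**AI use statement.** This paper was written by an AI system. Its proofs and numerical constants have not been machine-checked.

## Appendix A. Proofs for Arbitrary Pipelines

### A.1 A symmetric form of the PLD

For a pair $(P,Q)$, define its *loss measure* $m$ as the image of the measure $\sqrt{PQ}$ under the half-loss $x=\frac12\log(P/Q)$. Define its *overlap* by
$$W(y)=\int\min(e^{-y}P,e^yQ)=\int e^{-|x-y|}\,m(dx).$$
Then $H_{e^{2y}}(P\|Q)=1-e^yW(y)$, so a dominating pair has a smaller overlap. Products of pairs correspond to convolutions of loss measures. In the sense of distributions, $W''-W=-2m$.

If $P$ and $Q$ are mutually absolutely continuous, then $\int e^{\pm x}dm=1$, and hence
$$K(y):=e^{-|y|}-W(y)=\begin{cases}2\int\sinh(x-y)_+\,m(dx),&y\ge0,\\ 2\int\sinh(y-x)_+\,m(dx),&y\le0.\end{cases}\tag{5}$$
The loss measures of $L_{2a}$ and $R_t$ are
$$m_L(dx)=\frac{\mathbb 1_{[-a,a]}(x)}{2\sinh a}\,dx,\qquad m_t=\frac{\sinh(2h-t)\,\delta_t+\sinh(t)\,\delta_{t-2h}}{\sinh2h},\tag{6}$$
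where $\delta_t$ denotes a unit point mass.

### A.2 A divergence that is constant on generalized randomized response

**Lemma A.1.** *The function $\varphi$ in (2) has the following properties.*

1. *For $0<x<2h$, we have $\sinh(2h-x)\varphi(x)+\sinh(x)\varphi(2h-x)=\sinh2h$.*
2. *We have $\varphi(x)=\int_0^x\sinh(x-y)w(y)\,dy$, where $w$ is positive on $(p,h)\cup(r,2h)$ and zero elsewhere.*
3. *The function $F(a)=\int_0^a\varphi/\sinh a$ is strictly increasing on $[p,2h)$. It equals $1$ at exactly one point, which lies in $(h,2h)$.*

*Proof.* We use the identity $\sinh(\alpha+\beta)\sinh(\alpha-\beta)=\sinh^2\alpha-\sinh^2\beta$.

For part 1, symmetry lets us assume $x\le h$. The case $x\le p$ is immediate. For $p\le x\le h$, the claim reads
$$\sinh^2(x-p)+\sinh x\,\sinh(2p-x)=\sinh^2p,$$
which is the identity above.

For part 2, we first check that $\varphi$ is $C^1$. The adjacent formulas have equal values and derivatives at $p$ and at $r$. Since $\sinh^2p=2\sinh^2u$, both formulas give $\varphi(h)=\cosh h$. Differentiating part 1 at $x=h$ from the left gives $\varphi'(h-)=\varphi'(h+)$. As $\varphi(0)=\varphi'(0)=0$, the representation holds with $w=\varphi''-\varphi$.

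Clearly $w=0$ on $(0,p)$ and $(h,r)$. Put $z=2h-x$. We have $(1/\sinh z)''-1/\sinh z=2/\sinh^3z$ and $\sinh^2(x-p)=\sinh^2r+\sinh z\,\sinh(z-2r)$. Therefore
$$w(x)=\frac{2\sinh2h}{\sinh^3(2h-x)}\cdot\begin{cases}\sinh^2r/\sinh^2p,&p<x<h,\\1,&r<x<2h.\end{cases}$$

For part 3, note that $(\varphi/\cosh)'(x)=\cosh^{-2}(x)\int_0^xw\cosh$. This is zero up to $p$ and positive afterwards. The value $F(a)$ is the average of $\varphi/\cosh$ over $[0,a]$ with weight $\cosh$. Hence $F$ is strictly increasing on $[p,2h)$, and $F(h)<\varphi(h)/\cosh h=1$. Finally, $F(a)\to\infty$ as $a\to2h$. $\square$

### A.3 The simulation: proof of Theorem 3.1(a)

Let $a$ solve (3). We define a signed measure, show that it has the right total mass, and then prove positivity and domination together.

**Construction.** Let $\sigma$ be the measure on $(0,2h)$ that is invariant under $t\mapsto2h-t$ and has the following parts on $[h,2h)$:

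- an atom $B/\sinh h$ at $h$;
- density $1/\sinh t$ on $(h,r)$;
- an atom $A/\sinh p$ at $r$;
- density $1/\sinh(2h-t)$ on $(r,a)$, if $a>r$.

The real numbers $A$ and $B$ are chosen below. The measure $n(dx)=\sinh(2h-x)\,\sigma(dx)$ is as follows, and vanishes elsewhere.

| Set | $n$ |
|---|---|
| $(2h-a,p)$, if $a>r$ | density $\sinh(2h-x)/\sinh x>1$ |
| $\{p\}$ | mass $A\sinh r/\sinh p$ |
| $(p,h)$ | density $1$ |
| $\{h\}$ | mass $B$ |
| $(h,r)$ | density $\sinh(2h-x)/\sinh x<1$ |
| $\{r\}$ | mass $A$ |
| $(r,a)$, if $a>r$ | density $1$ |

Let $\xi$ be $n$ minus Lebesgue measure on $[0,a]$. It is supported on $[0,p]\cup[h,r]$. Choose $A$ and $B$ as the unique solution of the two linear equations
$$\int_{[h,r]}e^{\pm x}\,\xi(dx)=0,\tag{7}$$
and set $\rho_\nu=\sigma\cdot\sinh(2h)/(2\sinh a)$.

**Total mass.** The function $\varphi$ vanishes on $[0,p]$ and is a combination of $e^{\pm x}$ on $[h,r]$. Thus $\int\varphi\,d\xi=0$, and (3) gives $\int\varphi\,dn=\sinh a$. By Lemma A.1(1) and the symmetry of $\sigma$, we also have $\int\varphi\,dn=\frac12\sinh(2h)\int d\sigma$. Hence $\rho_\nu$ has total mass one.

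The function $\cosh$ also satisfies the identity in Lemma A.1(1). It follows that $\int\cosh x\,dn=\sinh a$, so $\int\cosh x\,d\xi=0$. With (7), this yields
$$\int_{[0,p]}\cosh x\;\xi(dx)=0.\tag{8}$$

**Positivity of $A$.** If $a\ge r$, then $\xi$ has negative density on $(h,r)$. Integrating $\sinh(x-h)$ over $[h,r]$ and using (7) gives $A>0$. If $a<r$, then (8) reads $A\sinh r\cosh p/\sinh p=\sinh p$, so again $A>0$.

**Positivity of $B$ and domination.** Define $G(y)=\int\sinh(x-y)_+\,\xi(dx)$ for $y\ge0$. Then $G''-G=\xi$. We claim that $G\ge0$.

- On $[r,\infty)$, we have $G=0$. By (7), the same holds on $[p,h]$.
- Put $a_1=\min(a,r)$. On $[a_1,r]$, we have $G\ge0$ because $\xi\ge0$ to the right of $a_1$.
- On $(h,a_1)$, we have $G''-G<0$, which rules out a negative interior minimum. Both endpoint values are nonnegative, so $G\ge0$.
- For $y\le p$, equation (7) gives
$$G(y)=\int_{[0,p]}\frac{\sinh(x-y)_+}{\cosh x}\,\cosh x\;\xi(dx).$$
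The fraction is nondecreasing in $x$. The measure $\cosh x\,\xi(dx)$ is negative before $\min(p,2h-a)$ and nonnegative from there to $p$. Its total mass is zero by (8). Hence $G(y)\ge0$.

The atom $B$ is the jump of $G'$ at $h$. Since $G$ vanishes on $[p,h]$ and is nonnegative afterwards, $B\ge0$. Thus $\rho_\nu$ is a probability distribution.

When $t\sim\rho_\nu$ is published, the loss measure is $\int m_t\,\rho_\nu(dt)$. By (6), this measure is even and equals $n/(2\sinh a)$ on $(0,\infty)$. By (5), the overlap of $L_{2a}$ exceeds its overlap at $y$ by $G(|y|)/\sinh a\ge0$. $\square$

### A.4 Proof of Theorem 3.1(b) and (c)

**The lower bound.** Let every step depend on its input only through the presence of $x^\star$. Fixed step $j$ samples from $P_j$ if $x^\star$ is present and from $Q_j$ otherwise. Selection step $i$ runs $R_{t_i}$.

Draw the $t_i\sim\rho_{\nu_i}$ independently and publish them. Products and subsampling preserve domination. By part (a), the resulting divergence is therefore at least $\delta_{\rm PLD}(\varepsilon;\kappa(\boldsymbol\nu))$.

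The $t_i$ are independent of the data and of the subsampling. This divergence is thus the average of the divergences for fixed $(t_i)$, and some fixed choice attains at least the average. That choice is a non-adaptive implementation of the pipeline.

**Sharpness.** Fix $b\in(a,2h)$. Let
$$m_0(dy)=Z^{-1}w(|y|)\,\mathbb 1_{[-b,b]}(y)\,dy,$$
where $Z$ is chosen so that $\int\cosh y\,dm_0=1$. Take the fixed step with $P_0=e^ym_0$ and $Q_0=e^{-y}m_0$. Its loss measure is $m_0$, and it is $\nu$-DP because $2b<\nu$.

Compose it with a mutually absolutely continuous pair with loss measure $m$. By (5), the product has
$$H_1=1-\int W\,dm_0=1-\int e^{-|y|}\,dm_0+\frac2Z\int\varphi_b(|x|)\,m(dx),\tag{9}$$
where $\varphi_b(x)=\int_0^b\sinh(x-y)_+w(y)\,dy$. By Lemma A.1(2), $\varphi_b\le\varphi$ on $[0,2h)$, with equality on $[0,b]$.

For $R_t$ with $0<t<2h$, the last integral in (9) is at most $1$ by Lemma A.1(1). It is zero at the endpoints. For $L_{2a'}$ with $a\le a'\le b$, it equals $F(a')$, which is $1$ at $a'=a$ and larger afterwards.

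Every implementation is dominated by the product of some $R_t$ with $(P_0,Q_0)$. Hence $\delta_{\rm OPT}(0;\nu)\le\delta_{\rm PLD}(0;2a)$, and part (b) gives equality. The strict inequality holds for $2a<\kappa'\le2b$ by (9), and for larger $\kappa'$ by monotonicity. $\square$

### A.5 Proof of Proposition 3.2

The first claim restates $h<a<2h$.

**The range $\nu\le2$.** For $x\le h$, Lemma A.1(1) gives $\varphi(x)+\varphi(2h-x)\le\sinh(2h)/\sinh x$. Since $p>h/2$,
$$F(3h/2)\le\frac{\sinh2h}{\sinh(3h/2)}\int_{h/2}^h\frac{dx}{\sinh x}\le\frac{\sinh2h}{\sinh(3h/2)}\log2 .$$
The last expression increases with $h$ and is below $0.991$ at $h=1/2$. Thus $a>3h/2$.

**Small $\nu$.** As $h\to0$, we have $u/h\to\sqrt2-1$. The function $x\mapsto\varphi(hx)$ converges locally uniformly on $[0,2)$ to the function obtained from (2) by setting $h=1$ and $u=\sqrt2-1$, and replacing $\sinh$ with the identity. Its two middle pieces integrate to $(3+2\sqrt2)\log2-\sqrt2-\frac52$ and $\sqrt2-\frac12$. For $\sqrt2\le2c<2$, it follows that
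$$F(2ch)\to\frac1{2c}\Big[(3+2\sqrt2)\log2-3+2\log\frac{2-\sqrt2}{2-2c}\Big].$$
The limit is strictly increasing, is below $1$ at $2c=\sqrt2$, and tends to infinity as $c\to1$. Hence $a/(2h)$ converges to the point where it equals $1$. Rearranging gives the stated equation.

**Large $\nu$.** As $h\to\infty$, we have $h-2u\to\frac12\log2$. For $v\le0$, the ratio $\varphi(h+v)/\cosh h$ is at most $e^{3v}$ and converges to it. For $v\ge0$, it converges locally uniformly to $2e^v-e^{-v}$. Therefore, for $v\ge0$,
$$F(h+v)\to e^{-v}\big(2e^v+e^{-v}-\tfrac83\big).$$
This limit crosses $1$ exactly where $\cosh v=4/3$. $\square$

## Appendix B. Proofs for Log-Concave Pipelines

In this appendix, $a=\kappa_{\rm lc}(\nu)/2$. Put
$$\ell(x)=\log\frac{\sinh x}x=\sum_{j\ge1}\log\Big(1+\frac{x^2}{C_j}\Big),\qquad C_j=\pi^2j^2 .$$
Equation (4) says that $\ell(a)=\log\cosh h=\ell(2h)-\ell(h)$.

Comparing the power series of $\sinh(\sqrt3h)/(\sqrt3h)$ and $\cosh h$ gives $a\le\sqrt3h$. Also, $a^2/6\ge\ell(a)=\log\cosh h\ge h^2/2-h^4/12$. Hence
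$$3-h^2/2\ \le\ \varrho:=a^2/h^2\ \le\ 3,\tag{10}$$
which gives the bounds on $\kappa_{\rm lc}(\nu)/\nu$.

Let $E_t$ be the overlap of $L_{2a}$ minus that of $R_t$. It is jointly continuous in $(t,y)$ and vanishes for $|y|\ge2h$. We will show that, for any log-concave weight, some $E_t$ has a nonnegative integral. We begin with exponential weights.

### B.1 Exponential weights

Write $M_t(\lambda)=\int e^{\lambda x}dm_t$. By (6),
$$M_{h+s}(\lambda)=\frac{e^{-(1-\lambda)s}\sinh((1+\lambda)h)+e^{(1+\lambda)s}\sinh((1-\lambda)h)}{\sinh2h}.\tag{11}$$
Put $\ell_\pm=\ell((1\pm\lambda)h)$ and $t(\lambda)=h+\frac12(\ell_+-\ell_-)$. Since $\ell$ is even and $|\ell'|<1$, we have $t(\lambda)\in(0,2h)$. Substitution shows that $t(\lambda)$ is a critical point of $t\mapsto M_t(\lambda)$, and that
$$\Psi(\lambda):=\log M_{t(\lambda)}(\lambda)=\tfrac12\big[(1+\lambda)\ell_++(1-\lambda)\ell_-\big]-\ell(2h).$$
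For $\lambda>1$, this is the optimization behind the moment bounds of Dong et al. (2020) and the Rényi curve of Harrison and Manurangsi (2025).

The series for $\ell$ gives $(x\ell(x))''=xN(x^2)$, where
$$N(z)=\sum_j\Big(\frac2{z+C_j}+\frac{4C_j}{(z+C_j)^2}\Big).$$
The function $N$ is positive and convex, and $N'(0)=-10\sum_jC_j^{-2}=-1/9$. For $\theta=\lambda h>0$ and $U$ uniform on $[-1,1]$, differentiation yields
$$\Psi'(\lambda)=\frac14\int_{(\theta-h)^2}^{(\theta+h)^2}N(z)\,dz=h\theta\;\mathbb E\,N(\theta^2+h^2+2h\theta U).\tag{12}$$

**Lemma B.1.** *If $h\le1/2$, then $\int e^{\lambda y}E_{t(\lambda)}(y)\,dy\ge0$ for every real $\lambda$.*

*Proof.* Since $E_t''-E_t=2(m_t-m_L)$, integration by parts gives
$$(\lambda^2-1)\int e^{\lambda y}E_t(y)\,dy=2\big(M_t(\lambda)-e^{\ell(\lambda a)-\ell(a)}\big).$$
The function $\Delta(\lambda)=\Psi(\lambda)-\ell(\lambda a)+\ell(a)$ is even, and $\Delta(0)=\Delta(1)=0$. It suffices to show that $\Delta\le0$ on $[0,1]$ and $\Delta\ge0$ on $[1,\infty)$; the cases $\lambda=\pm1$ of the lemma then follow by continuity.

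By (12), $\Delta'(\lambda)=h\theta\,\Gamma(\theta^2)$, where
$$\Gamma(z)=\mathbb E\,N(z+h^2+2h\sqrt z\,U)-\sum_j\frac2{z+C_j/\varrho}.$$

*The range $0<z\le1/2$.* Write $Y=z+h^2+2h\sqrt z\,U\ge0$. The first term has derivative $\mathbb E[N'(Y)(1+hU/\sqrt z)]$. As $N'$ is increasing, $\mathbb E[N'(Y)U]\ge0$, so this derivative is at least $-1/9$. By (10), $2.8\le\varrho\le3$. Therefore
$$\Gamma'(z)\ge-\frac19+\frac{\varrho^2}{45\,(1+\varrho z/\pi^2)^2}\ge-\frac19+\frac{2.8^2}{45\,(1+1.5/\pi^2)^2}>0 .$$

*The range $z\ge1/2$.* Put $z_1=z+h^2\ge3h^2$. By Jensen's inequality, the first term of $\Gamma$ is at least $N(z_1)$. For each $C=C_j$,
$$(z_1+3C)(3z+C)-3(z_1+C)^2=z_1(C-3h^2)+3C(z_1-3h^2)>0 .$$
The corresponding term of $N(z_1)$ thus satisfies
$$\frac{2(z_1+3C)}{(z_1+C)^2}>\frac2{z+C/3}\ge\frac2{z+C/\varrho}.$$
Summing over $j$ gives $\Gamma(z)>0$.

Together, the two ranges show that $\Delta'$ changes sign at most once on $(0,\infty)$, from negative to positive. Since $\Delta(0)=\Delta(1)=0$, the required signs follow. $\square$

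### B.2 From exponential to log-concave weights

The next proof combines the classical crossing argument (Karlin and Novikoff, 1963) with a fixed point that chooses $t$.

**Lemma B.2.** *If $h\le1/2$ and $g$ is a finite log-concave measure on $\mathbb R$, then $\int E_t\,dg\ge0$ for some $t\in[0,2h]$.*

*Proof.* We may assume that $g$ has an everywhere positive log-concave density. For the general case, convolve $g$ with Gaussians of vanishing variance and take a convergent subsequence of the resulting values of $t$.

Let $t=t(\lambda)$. The function $E_t$ is not identically zero, so by Lemma B.1 it is positive somewhere. By (5), it is nonpositive outside $(t-2h,t)$. On $[t-2h,t]$, with $\gamma=e^{2y}$,
$$e^yE_t(y)=H_\gamma(R_t)-H_\gamma(L_{2a}).$$
This is concave in $\gamma$, because the first term is affine there and $H_\gamma(L_{2a})$ is convex. Hence $\{E_t>0\}$ is a nonempty interval $(y_1,y_2)$, and $E_t<0$ on $[t-2h,t]\setminus[y_1,y_2]$.

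The endpoints are continuous in $\lambda$. Indeed, a point of $(y_1,y_2)$ stays in the positivity interval under small changes of $\lambda$. A point outside $[y_1,y_2]$ stays out of it, since it either lies outside $[t-2h,t]$ or has $E_t<0$.

The slope
$$\psi(\lambda)=\frac{\log g(y_2)-\log g(y_1)}{y_2-y_1}$$
is therefore continuous. It is bounded because $\log g$ is Lipschitz on $[-2h,2h]$. Hence $\psi(\lambda)=\lambda$ for some $\lambda$.

For this $\lambda$, choose $c>0$ so that $ce^{\lambda y}$ agrees with $g$ at $y_1$ and $y_2$. By log-concavity, $g(y)-ce^{\lambda y}$ is nonnegative between these points and nonpositive elsewhere. Its product with $E_{t(\lambda)}$ is thus nonnegative, and
$$\int E_{t(\lambda)}\,dg\ge c\int e^{\lambda y}E_{t(\lambda)}(y)\,dy\ge0.\qquad\square$$

### B.3 Proof of Theorem 3.3

**The lower bound.** First suppose that there is no subsampling. Number the steps $1,\dots,k$. Let $g_i$ and $W_i$ be the loss measure and overlap that the accountant, run at $\kappa_{\rm lc}(\boldsymbol\nu)$, assigns to steps $i,\dots,k$. Put $g_{k+1}=\delta_0$ and $W_{k+1}(y)=e^{-|y|}$.

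A loss measure is a rescaled exponential tilt of the finite part of the PLD, so each fixed step has a log-concave loss measure. The measure $m_L$ is uniform. Convolution preserves log-concavity, so every $g_i$ is log-concave.

Let step $i$ be a selection step. Apply Lemma B.2 to reflected translates of $g_{i+1}$. For every $y$, it gives a $t$ with
$$\int W_{i+1}(y-x)\,m_t(dx)\le W_i(y).\tag{13}$$
Taking the smallest minimizer of the left side makes $t$ measurable in $y$. For a fixed step, (13) is an equality with that step's loss measure in place of $m_t$.

Implement the steps as in Appendix A.4, but choose the parameters adaptively. If $X_{i-1}$ is the half-loss of the outputs so far, step $i$ uses the $t$ given by (13) at $y=\varepsilon/2-X_{i-1}$. Let $P^i$ and $Q^i$ be the laws of the first $i$ outputs. By (13),
$$\int\sqrt{P^iQ^i}\;W_{i+1}(\varepsilon/2-X_i)$$
is nonincreasing in $i$. At $i=0$, it is the accountant's overlap at $\varepsilon/2$. At $i=k$, it is the overlap of the implementation. This proves the inequality.

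Now suppose that the pipeline is subsampled at rate $q$. If $\gamma>1-q$, then
$$H_\gamma(qP+(1-q)Q\,\|\,Q)=q\,H_{(\gamma-1+q)/q}(P\|Q),$$
and we use the implementation above for the inner threshold. If $\gamma\le1-q$, the left side equals $1-\gamma$ for every pair. This proves (a).

**Sharpness.** For $|\lambda|<1$, expression (11) is convex in $s$, so its minimum is $e^{\Psi(\lambda)}$. By (12) and evenness, $\Psi(\lambda)\ge\Psi(0)=-\log\cosh h$. Post-processing can only increase $\int P^{(1+\lambda)/2}Q^{(1-\lambda)/2}$. Every $\nu$-BR pair therefore satisfies
$$\int e^{\lambda x}\,dm\ge1/\cosh h\qquad(|\lambda|<1).\tag{14}$$

Let $V(y)=\exp(-\sqrt{y^2+k})\le e^{-|y|}$. For $|x|\le2h$, Taylor's theorem gives
$$V(y-x)\ge V(y)\exp\big(\lambda x-2h^2/\sqrt k\big),\qquad\lambda=y/\sqrt{y^2+k}.$$
Apply this and (14) to each step, conditionally on the earlier outputs. Every implementation then has
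$$W(0)\ge e^{-(1+2h^2)\sqrt k}\,(\cosh h)^{-k}.$$
The accountant at $\kappa'=2a'$ has $W(0)\le(a'/\sinh a')^k$, the total mass of its loss measure. Since $\sinh(a')/a'>\cosh h$, this is smaller for large $k$. This proves (b).

**The fixed-budget limit.** Let $\mathcal W_v$ be the overlap of the Gaussian pair with mean difference $2\sqrt v$ and unit variance. Its loss measure is $e^{-v/2}\mathcal N(0,v)$, and $\partial_v\mathcal W_v=\frac12(\mathcal W_v''-\mathcal W_v)\le0$.

Here $kh^2=\mu^2/4$. By (4), (10) and the central limit theorem, the accountant's overlap at $\kappa_{\rm lc}$ converges to $\mathcal W_{\mu^2/4}$.

For the other side, fix $v_0>0$. A $\nu$-BR pair has $\int\cosh x\,dm=1$ and $\int\sinh x\,dm=0$. By (14), it also has $\int(\cosh x-1)\,dm\le h^2/2$. Uniformly in $y$ and $v\ge v_0$, Taylor expansion gives
$$
\begin{aligned}
\int\mathcal W_v(y-x)\,dm&=\mathcal W_v(y)+(\mathcal W_v''-\mathcal W_v)(y)\int(\cosh x-1)\,dm+O(h^3)\\
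&\ge\mathcal W_{v+h^2}(y)-O(h^3).
\end{aligned}
$$
Loss measures have mass at most one, so these errors add over the steps. Starting from $e^{-|y|}\ge\mathcal W_{v_0}(y)$, we find that every implementation has overlap at least $\mathcal W_{v_0+\mu^2/4}-O(kh^3)$. Let $k\to\infty$ and then $v_0\to0$. Together with (a), this proves (c). $\square$

## Appendix C. Proof of Proposition 4.2

**Numerical columns.** Fix a depth $d$ and a nontrivial pair $R_{t_i}$ with parameter $\nu_i$ for each depth $i\le d$. Let $\pi_i\in(0,1)$ be the probability of its positive-loss output under $S'$. We construct columns on which a function of the algorithm's output converges in law to $\bigotimes_iR_{t_i}$, under both $S$ and $S'$.

Let $D$ tend to infinity through multiples of $2^d$. Put $n_0=D^{d+1}$ and $w_i=D^{d+1-i}$, and define sets of integers
$$J_0=\{n_0\},\qquad J_i=\{n/2\pm w_i:\ n\in J_{i-1}\}.$$
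Every element of $J_i$ is $2^{-i}n_0+O(w_1)$. For large $D$, distinct sign sequences give elements of $J_i$ at distance at least $w_i$.

Place the $n_0$ records of $S'$ in distinct cells, and reserve one further cell at the right end for $x^\star$. *Gap $j$* is the run of empty cells with exactly $j\ge1$ records of $S'$ to its right. For each $n\in J_{i-1}$, assign the lengths
$$\text{gap }n/2-w_i:\ \ \lceil\pi_ie^{2\nu_iw_i}\rceil,\qquad\text{gap }n/2+w_i:\ \ \lceil(1-\pi_i)e^{2\nu_iw_i}\rceil .$$
All other gaps have length zero.

Follow the rightmost interval of the recursion. Suppose that at depth $i$ it holds $n\in J_{i-1}$ records of $S'$. A cell of gap $j$ in this interval has distance $|j-n/2|$ from the median under $S'$, and distance $|j-n/2+1/2|$ under $S$.

The gaps $n/2\mp w_i$ therefore have total sampling weight $\Theta(e^{\nu_iw_i})$. The odds of the first against the second tend to $\pi_i/(1-\pi_i)$ under $S'$, and to $e^{\nu_i}$ times that under $S$. All remaining cells have total weight $O(1)$:

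- The occupied cells and the last cell contribute at most a convergent geometric sum plus one.
- Other gaps indexed by $J_i$ have length $e^{O(w_i)}$ and distance $\Omega(w_{i-1})$.
- Gaps of other depths have length $e^{O(w_1)}$ and distance $\Omega(n_0)$.

There are at most $2^{d+1}$ nonempty gaps, so the last two contributions tend to zero. With probability tending to one, the split lands in one of the two intended gaps, and the next rightmost interval holds a number of records of $S'$ that lies in $J_i$. By induction, the sequence of choices converges to $\bigotimes_iR_{t_i}$.

For several columns, take $d$ to be the largest depth and use the same $n_0$ throughout. The columns are processed independently, so their limits multiply.

**Open-set columns.** Suppose that there are $T$ such columns, and put $\tau_T=1-(1-\tau)^T$. Let $\delta^\circ$ be the accountant's value at $(\varepsilon;\kappa(\boldsymbol\nu))$ when the failure events are omitted. Splitting on whether a failure occurs gives
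$$\delta_{\rm PLD}(\varepsilon;\kappa(\boldsymbol\nu))\le\delta^\circ+\tau_T .$$

First give all records, including $x^\star$, a common value in each open-set column. Its noisy count is released with probability tending to one, so the column realizes its Gaussian pair in the limit. Build the numerical columns from the parameters $t_i$ supplied by the proof of Theorem 3.1(b) for the pipeline without failure events. Hockey-stick divergence is continuous in total variation and cannot increase under post-processing. Hence $\delta_{\rm alg}(\varepsilon)\ge\delta^\circ$. This proves the claim when $T=0$.

Next give $x^\star$ a new value in every open-set column. At least one of these values is released with probability $\tau_T$ under $S$, and none is released under $S'$. Hence $\delta_{\rm alg}(\varepsilon)\ge\tau_T$. Combining the two bounds,
$$\delta_{\rm alg}(\varepsilon)\ge\max(\delta^\circ,\tau_T)\ge\tfrac12\,\delta_{\rm PLD}(\varepsilon;\kappa(\boldsymbol\nu)).\qquad\square$$
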